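\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}

\begin{document}

\title{In-Silico Proportional-Integral Control of Stochastic Networks with Fast Binding: Gain Bounds Independent of the Affinities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regulation of a population mean is studied, without moment closure, for stochastic networks whose molecules bind reversibly into an arbitrary finite family of complexes. Binding satisfies detailed balance and all other reactions have order at most one. When binding is at equilibrium, finitely many linear matrix inequalities and a turnover condition are shown to yield a single saturated PI controller that achieves global tracking. The same gains work for all affinities, all basal production rates compatible with the turnover condition, and all set-points above the stationary output at zero input and below that at maximal input. No monotonicity is needed. Both conditions hold for any set of unregulated genes whose proteins are diluted at a common rate and degraded at positive rates unaffected by binding. For these gene networks, the worst-case gain margin of anti-windup integral control is found in closed form in the limit where the controlled gene has a large basal transcription rate. The uniform PI controller is also shown to work for their full mass-action master equation once binding is fast enough. An example proves that no uniform gain exists if the binding speeds are unrestricted.
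\end{abstract}

\section{Introduction}

In-silico control regulates a cell population by measuring a statistic of its molecule counts and sending the same input, typically light, to every cell \cite{Milias}. For unimolecular networks the mean obeys a finite linear system, and classical design methods apply. A binding reaction removes this structure, since each moment then depends on higher ones. Binding is also ubiquitous, and its affinities range over many orders of magnitude and are seldom known.

Briat and Khammash \cite{BK13,BK18} argued that a controller can be designed without closing the moment equations. For an irreversible dimerization they obtained a bound on the integral gain which depends neither on the dimerization rate nor on the set-point. Their analysis is local, and it treats the monomer variance as an external signal although this variance is driven by the control input. It raises a general question. Is there, for an arbitrary binding network, one controller that regulates the exact stochastic mean whatever the affinities and the copy numbers? We address this question for reversible binding in three parts.

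The first part assumes that binding is at equilibrium. Theorem~\ref{th:main} gives a positive answer, with global convergence, when finitely many matrices built from the stoichiometry and the first-order rates share a quadratic Lyapunov function and every non-conserved component turns over. The stationary response may be non-monotone. The hypotheses hold for all \emph{expression networks}: any number of unregulated genes, whose proteins form any complexes, are diluted at a common rate, and are degraded at positive rates that do not depend on binding.

The second part computes the best bound for expression networks when the controlled gene has a large basal transcription rate. Theorem~\ref{th:sharp} shows that the worst-case gain margin of anti-windup integral control tends to
\[
k^*=\frac{\gamma_r\gamma_p(\gamma_r+\gamma_p)}{k_p\,\chi}.
\]
Here $\gamma_r,k_p,\gamma_p$ are the mRNA decay, translation and protein loss rates of that gene. The whole binding network enters only through a number $\chi$, assumed positive, which is read off the compositions of the complexes.

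The third part returns to the mass-action master equation of an expression network. Theorem~\ref{th:finite} shows that the controller of the first part still tracks globally when binding is faster than a parameter-dependent threshold. It also shows that the answer to the question is negative when binding speeds are unrestricted.

Low-gain integral control of nonlinear plants usually rests on a monotone or contracting stationary response \cite{Desoer,Simpson}, and gives a threshold that depends on the plant. The antithetic controller \cite{BGK} acts inside each cell, and its tracking property presupposes ergodicity of the closed loop. Closest in spirit is the work of Xiao, Khammash and Doyle \cite{XKD,Xiao}, where structural constraints on sensitivities, such as those imposed by binding, are used to study deterministic circuits. Several tools below are borrowed. Proposition~\ref{prop:crit} uses a Popov multiplier \cite{Popov}, much as in the analysis of delayed gradient methods \cite{BT}. Lemma~\ref{lem:static} uses the circuit decompositions behind proximity theorems in integer programming \cite{Cook}; an asymptotic comparison of the same two quantities appears in \cite{TKT}. The coupling modifies the split coupling of \cite{Anderson}, and the idea of contracting first and coalescing afterwards is used for density-dependent chains in \cite{BBL}.\\

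\noindent\textbf{Outline.} Section~\ref{sec:prel} contains the model and a tracking criterion. Sections~\ref{sec:main}, \ref{sec:sharp} and \ref{sec:finite} treat the three parts in turn.\\

\noindent\textbf{Notations.} The $\ell^1$ norm is $|\cdot|$, the unit vectors are $e_j$, and $D_j\psi(T)=\psi(T+e_j)-\psi(T)$. We write $\|\cdot\|_t$ for the norm of $L^2(0,t)$ and $(h*u)(t)=\int_0^\infty h(s)u(t-s)\,ds$. Constants $C,\alpha,\beta>0$ depend only on the data $A,S,W,c,\eta$ introduced below. Primed constants may also depend on the other parameters and on the initial condition, but not on time.

\section{Preliminaries on stochastic reaction networks with binding}\label{sec:prel}

\subsection{The model}

There are $n$ species. The first $m$ are free \emph{components} and the others are complexes. The composition of $\X{i}$ is the nonzero column $a_i$ of a matrix $A=[\,I_m\ \ A'\,]\in\Z_{\ge0}^{m\times n}$. If $X$ is the vector of copy numbers, then $T=AX$ is the vector of component totals. The reactions are of three kinds.
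\begin{itemize}
\item \emph{Binding reactions} $\X{i}+\X{j}\rightleftharpoons\X{l}$, with $a_i+a_j=a_l$. Their propensities are $\kappa^+x_ix_j$ (or $\kappa^+x_i(x_i-1)$ if $i=j$) and $\kappa^-x_l$. Detailed balance holds: $\kappa^+/\kappa^-=K_l/(K_iK_j)$ for a vector of \emph{affinities} $K\in\R_{>0}^n$. Every complex is the product of at least one such reaction.
\item \emph{Slow reactions} of order zero or one, with stoichiometry matrix $S=[s_1\ s_2\ \cdots]$ and mass-action propensities $Wx+w_0$. The vector $w_0$ contains the \emph{basal rates}.
\item The \emph{actuation} $\emptyset\to\X{1}$, at a rate $u(t)\in[0,\bar u]$ with $\bar u<\infty$.
\end{itemize}
Only the first $d\ge1$ totals can change. The others, such as promoter copy numbers, are fixed, and we identify differences of totals with vectors of $\Z^d$. The measured output is the population mean $y(t)=\E[c^TX(t)]$, for a given $c\in\R^n$. We call this the \emph{full model}.

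Binding connects all states with the same totals, through the fully dissociated state. Its stationary law \cite{ACK} and the mean of that law are
\begin{equation}\label{eq:nu}
\nu_T(x)\propto\prod_i\frac{K_i^{x_i}}{x_i!}\quad(x\in\Z_{\ge0}^n,\ Ax=T),\qquad f(T)=\sum_x x\,\nu_T(x).
\end{equation}
The \emph{equilibrium model} is the usual limit of fast binding \cite{CGP}. It is the Markov chain of the totals with generator
\[
\mathcal L_t\psi(T)=u(t)D_1\psi(T)+\sum_{\sigma\ne0}q_\sigma(T)[\psi(T+\sigma)-\psi(T)],\qquad
q_\sigma(T)=\sum_{k:\,As_k=\sigma}(Wf(T)+w_0)_k .
\]
Its transition operators are denoted by $P_{s,t}$, and its output is $y=\E[g(T)]$ with $g=c^Tf$. Since $f$ is nonlinear, the output does not in general obey a closed system of moment equations.

\subsection{The control problem}

Let $\mu_*$ be the set-point and $e=\mu_*-y$. For $k_1\ge0$ and $k_2>0$, the controller is
\begin{equation}\label{eq:pi}
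u=\min\{\max\{0,\xi\},\bar u\},\qquad \dot\xi=k_1\dot e+k_2e+\ell .
\end{equation}
With $\ell\equiv0$ this is the saturated positive PI controller of \cite{BK18}. In the \emph{anti-windup} version, $\xi(0)\in[0,\bar u]$ and $\ell$ is the reflection term that keeps $\xi$ in this interval. Thus $\ell=0$ if $0<\xi<\bar u$, $\ell\ge0$ if $\xi=0$, and $\ell\le0$ if $\xi=\bar u$. Statements apply to both versions unless one is specified. \emph{Global tracking} means that $y(t)\to\mu_*$ for every initial controller state and every initial law with finite second moment.

\begin{definition}
Let $h\ge0$ be bounded and exponentially decaying. The output has \emph{memory} $h$ if there is a shift-invariant map $\Y$, defined on the measurable inputs $u:\R\to[0,\bar u]$, such that
\begin{enumerate}[(M1)]
\item $|\Y u-\Y\tilde u|\le h*|u-\tilde u|$ for all inputs $u,\tilde u$;
\item for every input and every law at time $0$ with finite second moment, $y$ is Lipschitz, and $\rho=y-\Y u$ and $\dot\rho$ decay exponentially.
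\end{enumerate}
\end{definition}
For a constant input $v$ we write $Y(v)$ for the constant $\Y v$. A set-point is \emph{admissible} if $Y(0)<\mu_*<Y(\bar u)$. Apart from the cases of equality, this is necessary for global tracking, since otherwise the loop can remain saturated in a stationary state.

\subsection{A tracking criterion}

\begin{proposition}\label{prop:crit}
Suppose that the output has memory $h$ and that $\mu_*$ is admissible. Put $G=\int_0^\infty h(t)\,dt$ and $\Theta=\int_0^\infty t\,h(t)\,dt$. Along any closed-loop solution:
\begin{enumerate}[(a)]
\item if $k_1G+k_2\Theta<1$, then $\dot u\in L^2(0,\infty)$;
\item if $\dot u\in L^2(0,\infty)$, then $y(t)\to\mu_*$ and $Y(u(t))\to\mu_*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Extend $u$ by $u(0)$ to negative times and let $H(s)=\int_s^\infty h$, so that $\int_0^\infty H=\Theta$. Apply (M1) to $u$ and its time shifts, and then to $u$ and the constant input $u(t)$. This gives
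\begin{equation}\label{eq:lag}
|\dot y|\le h*|\dot u|+|\dot\rho|,\qquad |y-Y(u)|\le H*|\dot u|+|\rho| .
\end{equation}

(a) At almost every time, either $\dot u=0$, or $\dot u=\dot\xi$ and $\ell=0$. Hence
\[
\dot u^2=-k_1\dot y\,\dot u+k_2(Y(u)-y)\dot u+k_2(\mu_*-Y(u))\dot u .
\]
The last term is the derivative of a bounded function. Young's convolution inequality and \eqref{eq:lag} yield $\|\dot u\|_t^2\le(k_1G+k_2\Theta)\|\dot u\|_t^2+C'(1+\|\dot u\|_t)$, so $\|\dot u\|_t$ is bounded.

(b) A convolution of two $L^2$ functions vanishes at infinity. By \eqref{eq:lag}, both $\dot y$ and $y-Y(u)$ therefore belong to $L^2$ and tend to zero. Choose $\delta>0$ such that $\mu_*-Y\ge\delta$ on $[0,\delta]$ and $Y-\mu_*\ge\delta$ on $[\bar u-\delta,\bar u]$. For large $t$ we have $\dot\xi\ge k_2\delta/2$ when $\xi\le\delta$, and $\dot\xi\le-k_2\delta/2$ when $\xi\ge\bar u-\delta$. So $\xi$ eventually stays in $[\delta,\bar u-\delta]$, where $k_2e=\dot u+k_1\dot y$. Thus $e$ and $\dot e$ are in $L^2$, which implies $e\to0$.
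\end{proof}

\section{Mean control of networks with binding at equilibrium}\label{sec:main}

\subsection{Assumptions}

A \emph{basis} is a set $B$ of $m$ species whose columns form an invertible matrix $A_B$. Let $\bar E_B\in\R^{n\times m}$ have $A_B^{-1}$ in the rows $B$ and zeros elsewhere. It maps totals to copy numbers when only the species in $B$ are present. Let $E_B$ consist of its first $d$ columns, and let $J_B\in\R^{d\times d}$ consist of the first $d$ rows of $ASWE_B$. None of these matrices involves $K$ or $w_0$.
\begin{enumerate}[({A}1)]
\item There is a symmetric $Q\succ0$ such that $J_B^TQ+QJ_B\prec0$ for every basis $B$.
\item There is $\eta>0$ such that each component $j\le d$ satisfies one of two conditions. Either $\emptyset\to\X{j}$ has basal rate at least $\eta$, or every species containing $j$ undergoes a first-order reaction, with rate constant at least $\eta$, that changes the totals by $-e_j$.
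\end{enumerate}

\begin{definition}\label{def:expr}
An \emph{expression network} consists of finitely many genes. Gene $j$ is transcribed at a basal rate $b_j\ge0$, increased by $u$ for gene $1$. Its mRNA does not bind, and is degraded and translated with positive rate constants. The proteins form arbitrary complexes. Every copy of protein $j$, free or bound, is degraded at a rate $\delta_j>0$, and its partners are then released as free proteins. Free proteins and whole complexes are also removed by dilution at a common rate $\gamma_0\ge0$.
\end{definition}

An expression network satisfies (A2). It also satisfies $ASW=JA$ for a triangular Hurwitz matrix $J$, so that $J_B=J$ for all $B$ and (A1) holds.

The assumptions cover other networks too. Condition (A1) holds when the $J_B$ are block triangular in a common ordering, with fixed Hurwitz diagonal blocks, as one sees by scaling the blocks of a block-diagonal $Q$. This is the situation of a cascade in which each group of proteins regulates the promoters of the next group. For a single protein whose oligomers are removed at arbitrary positive rates, the $J_B$ are negative scalars. With a positive basal rate, this includes the reversible version of the dimerization network of \cite{BK18}.

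\subsection{Main difficulties}

Proposition~\ref{prop:crit} requires no lower bound on the slope of $Y$. What remains is to find one memory $h$ valid for all $K$, $w_0$ and $\bar u$. A Foster--Lyapunov argument does not provide it, because its constants deteriorate as the copy numbers grow. Deterministic contraction does not provide it directly either, because $f$ retains lattice effects at all copy numbers. For a very tight dimer, the increments of $f_2(T)\approx\lfloor T/2\rfloor$ alternate between $0$ and $1$, whereas the deterministic slope is $1/2$. We show that these effects amount to a bounded disturbance, which a suitable coupling can overcome.

\subsection{Preliminary results}

For $T\in\R^m_{\ge0}$, the deterministic equilibrium $\bar x(T)$ is the unique minimizer of $\sum_ix_i(\log(x_i/K_i)-1)$ over the real vectors $x\ge0$ with $Ax=T$. If $T>0$, then $\bar x_i=K_ie^{a_i^T\theta}$ for some $\theta\in\R^m$.

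\begin{lemma}\label{lem:static}
We have $|f(T)-\bar x(T)|\le C$ for all $K$ and all $T\in\Z_{\ge0}^m$, where $C$ depends only on $A$.
\end{lemma}
\begin{proof}
Deleting the absent components and the species that contain them, we may assume $T>0$. Then $K$ can be replaced by $\bar x$ in \eqref{eq:nu}. A \emph{circuit} is a primitive integer vector of minimal support in $\ker A\setminus\{0\}$. There are finitely many; let $N$ be their number and $L$ a bound on their norms. Every $z\in\ker A$ is a sum of at most $n$ terms $t\zeta$, where $t>0$ and $\zeta$ is a circuit with $\zeta_jz_j>0$ whenever $\zeta_j\neq0$ \cite{Rock}. In particular $t|\zeta_j|\le|z_j|$.

\textbf{Step 1.} Let $s\ge1$ be an integer, and let $x$ be a state with $Ax=T$ and $|x_i-\bar x_i|\ge2nLs$. The decomposition of $x-\bar x$ has a term with $\zeta_i\ne0$ and $t\ge2s$. Put $x'=x-s\zeta$. If $\zeta_j>0$ then $x_j>x_j'\ge\bar x_j+s$, and if $\zeta_j<0$ then $x_j<x_j'\le\bar x_j-s$. In either case the factor $\bar x_j^{x_j}/x_j!$ is multiplied by at least $(1+s/\bar x_j)^s$. Hence $\nu_T(x')\ge(1+s/\bar x_i)^s\nu_T(x)$. For each $\zeta$ the map $x\mapsto x'$ is injective, so
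\[
\nu_T\big(|x_i-\bar x_i|\ge2nLs\big)\le N(1+s/\bar x_i)^{-s}\le Ne^{-s^2/(\bar x_i+s)} .
\]
It follows that, under $\nu_T$,
\begin{equation}\label{eq:mom}
\E|x_i-\bar x_i|^L\le C(1+\bar x_i)^{L/2}.
\end{equation}

\textbf{Step 2.} Let $z=f(T)-\bar x\in\ker A$, and let $t\zeta$ be a term of its decomposition. It suffices to show that $t\le C$. Choose $i$ to minimize $\bar x_i$ on the support of $\zeta$. If $\bar x_i\le1$, then $t\le|z_i|\le C$ by \eqref{eq:mom}.

Suppose now that $\bar x_i>1$, and let $\mathcal Z(T)=\sum_{Ax=T}\prod_j\bar x_j^{x_j}/x_j!$. For $v\in\Z_{\ge0}^n$,
\[
\E\prod_j\prod_{l=0}^{v_j-1}\frac{x_j-l}{\bar x_j}=\frac{\mathcal Z(T-Av)}{\mathcal Z(T)} .
\]
The right side takes the same value at the positive and negative parts $v=\zeta^\pm$, since $A\zeta^+=A\zeta^-$. For these $v$ the product has at most $L$ factors. By \eqref{eq:mom}, each differs from $1$ by a variable whose $L$th absolute moment is at most $C\bar x_i^{-L/2}$. Expanding the product and using H\"older's inequality, the left side equals $1+\sum_jv_jz_j/\bar x_j+O(1/\bar x_i)$. Subtraction gives $\sum_j\zeta_jz_j/\bar x_j\le C/\bar x_i$. All terms of this sum are nonnegative, and the term $j=i$ is at least $t/\bar x_i$. Hence $t\le C$.
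\end{proof}

\begin{lemma}\label{lem:poly}
For any states $T$ and $T'=T+Z$ with $Z\in\Z^d$, there is a convex combination $E$ of the $E_B$ such that $|f(T')-f(T)-EZ|\le C$. In particular $\Lip f\le C$.
\end{lemma}
\begin{proof}
Let $T>0$ and $\Lambda=\diag(\bar x)$. Implicit differentiation gives the Jacobian
\begin{equation}\label{eq:jac}
\frac{\partial\bar x}{\partial T}=\Lambda A^T(A\Lambda A^T)^{-1}
=\sum_B\frac{(\det A_B)^2\prod_{i\in B}\bar x_i}{\det(A\Lambda A^T)}\,\bar E_B .
\end{equation}
The second equality is the classical representation of a weighted pseudoinverse \cite{BenTal}, and its weights sum to one by the Cauchy--Binet formula. Integration along a segment gives $\bar x(T')-\bar x(T)=EZ$ for positive totals.

This identity extends to the boundary. Indeed, a limit point of $\bar x(T+t\mathbf 1)$ as $t\downarrow0$ is feasible for $T$. Comparison with the points $\bar x(T)+t(\mathbf 1,0)$ shows that it is optimal, hence equal to $\bar x(T)$. Lemma~\ref{lem:static} now gives the result.
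\end{proof}

\begin{proposition}\label{prop:couple}
Assume (A1) and (A2). Two copies of the equilibrium model with the same input can be coupled so that their difference satisfies
\begin{equation}\label{eq:couple}
\E|Z(t)|^2\le Ce^{-\alpha(t-s)}\,\E|Z(s)|^2,\qquad t\ge s.
\end{equation}
Moreover, $\E|T(t)|^2\le C'(1+\E|T(s)|^2)$.
\end{proposition}
\begin{proof}
The copies $T,T'$ share the actuation events, and they move together once they meet. While $Z=T'-T\ne0$, they make the jump $\sigma$ together at rate $(\min\{q_\sigma(T),q_\sigma(T')\}-\eta)^+$, and each makes it alone at its remaining rate. This remaining rate is at least the smaller of $\eta$ and the copy's own rate $q_\sigma$. It is at most $\eta+|q_\sigma(T')-q_\sigma(T)|$. Three facts follow, whatever the current states.
\begin{enumerate}[(i)]
\item The total jump rate of $Z$ is at most $C|Z|$, by Lemma~\ref{lem:poly}.
\item The drift of $Z$ is $ASW(f(T')-f(T))$. It lies within $C$ of $JZ$, for a convex combination $J$ of the $J_B$.
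\item The norm $|Z|$ decreases by one at rate at least $\eta$. For instance, let $Z_j>0$. By (A2), either $T$ alone gains a copy of $j$ at such a rate, or $T'$, for which $T'_j\ge1$, alone loses one.
\end{enumerate}
Let $\mathcal G$ be the generator of the pair and $V(Z)=Z^TQZ$. By (i), (ii) and (A1), there is $\lambda>0$ with $\mathcal GV\le-2\lambda V+C|Z|$. Hence, for some integer $R$ and some $C_1$,
\[
\mathcal GV\le-\lambda V+C_1\mathbf 1_{\{0<|Z|\le R\}} .
\]
Let $\Gamma$ bound the jump rate of $Z$ on $\{|Z|\le R\}$. Put $\theta=\eta/(2\eta+2\Gamma)$ and $\psi(Z)=1-\theta^{\min\{|Z|,R\}}$. If $0<|Z|\le R$, then (iii) gives
\[
\mathcal G\psi\le-\eta\theta^{|Z|-1}(1-\theta)+\Gamma\theta^{|Z|}\le-\eta\theta^{R-1}/2 .
\]
Elsewhere $\mathcal G\psi\le0$. So $U=V+2C_1\eta^{-1}\theta^{1-R}\psi$ satisfies $\mathcal GU\le-\lambda V$. On $\Z^d$ the functions $U$, $V$ and $|Z|^2$ are comparable. Thus $\mathcal GU\le-\alpha U$, which proves \eqref{eq:couple}.

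Finally, let $T^\circ$ be the state whose first $d$ totals vanish. Lemma~\ref{lem:poly} and (A1) give in the same way $\mathcal L_tV(T-T^\circ)\le-\lambda V(T-T^\circ)+C'$. This proves non-explosion and the moment bound.
\end{proof}

\subsection{Global output tracking}

\begin{theorem}[Main tracking result]\label{th:main}
Assume (A1) and (A2). There are finite constants $G$ and $\Theta$, depending only on $A,S,W,c$ and $\eta$, with the following property. If
\begin{equation}\label{eq:gains}
k_1G+k_2\Theta<1,
\end{equation}
then the controller \eqref{eq:pi} achieves global tracking in the equilibrium model, for all affinities, all conserved totals, all basal rates compatible with (A2), all $\bar u$, and all admissible set-points. Moreover, $u(t)$ converges, and the law of $T(t)$ converges to the stationary law for the limiting input.
\end{theorem}
\begin{proof}
\textbf{Memory.} Since $|Z|\le|Z|^2$ on $\Z^d$, applying \eqref{eq:couple} to neighbouring states gives
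\begin{equation}\label{eq:lip}
\Lip(P_{s,t}\psi)\le Ce^{-\alpha(t-s)}\Lip\psi .
\end{equation}
Take an input defined on $\R$ and start the chain from $T^\circ$ at time $s\to-\infty$. By \eqref{eq:lip} and the moment bound, its laws are Cauchy in the Wasserstein distance of order one. We call the limit the \emph{steady process}. It has bounded second moments, and we write $\E^u$ for its expectation. Set $\Y u(t)=\E^u[g(T(t))]$. The generators for two inputs differ by $(u-\tilde u)D_1$, so Dynkin's formula gives, for Lipschitz $\psi$,
\begin{equation}\label{eq:duh}
\E^u[\psi(T(t))]-\E^{\tilde u}[\psi(T(t))]=\int_{-\infty}^t(u-\tilde u)(s)\,\E^u\big[D_1P^{\tilde u}_{s,t}\psi(T(s))\big]ds .
\end{equation}
By \eqref{eq:lip} and Lemma~\ref{lem:poly}, $|D_1P_{s,t}g|\le h(t-s)$ with $h(t)=Ce^{-\alpha t}$. This proves (M1).

For (M2), couple the given process with the steady process from time $0$. Then \eqref{eq:couple} shows that $\rho$ and the probability that the copies differ decay exponentially. We have $\dot\rho=\E[\mathcal L_tg(T)-\mathcal L_tg(T')]$ and $|\mathcal L_tg(T)|\le C'(1+|T|)$. Hence $y$ is Lipschitz, and $\dot\rho$ decays exponentially by the Cauchy--Schwarz inequality.

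\textbf{Tracking.} For a fixed initial law, \eqref{eq:duh} holds with the integral starting at $0$. The controller is causal and Lipschitz in the supremum norm on bounded intervals, so Picard iteration gives a unique global closed-loop solution. Proposition~\ref{prop:crit} applies, and $h$ depends only on $A,S,W,c,\eta$.

\textbf{Convergence of the law.} Let $\pi_v$ be the stationary law for a constant input $v$, and let $\mathcal Q_v\psi=\int_0^\infty D_1P^v_{0,t}\psi\,dt$. By \eqref{eq:lip}, the supremum and the Lipschitz constant of $\mathcal Q_v\psi$ are at most $C\Lip\psi$. Formula \eqref{eq:duh} reads $\pi_{v'}\psi=\pi_v\psi+(v'-v)\pi_{v'}\mathcal Q_v\psi$. Iterating it expands $Y(v')$ in a convergent power series about $v$. So $Y$ is analytic and nonconstant on $[0,\bar u]$, and $Y=\mu_*$ has finitely many solutions. Since $u$ is continuous and $Y(u(t))\to\mu_*$, the input converges to one of them. The laws then converge by \eqref{eq:duh} and \eqref{eq:couple}.
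\end{proof}

\section{The exact gain margin for a strongly expressed gene}\label{sec:sharp}

We now consider the equilibrium model of an expression network, with $c$ vanishing on the mRNAs. The indices $r=1$ and $p$ refer to the mRNA and the protein of gene $1$. Its mRNA decay, translation and protein loss rates are $\gamma_r$, $k_p$ and $\gamma_p=\gamma_0+\delta_1$. Let $h_0$ be the impulse response of $k_p/((s+\gamma_r)(s+\gamma_p))$, and put
\[
\chi=\max_B\,c^TE_Be_p,\qquad k^*=\frac{\gamma_r\gamma_p(\gamma_r+\gamma_p)}{k_p\chi}.
\]
We assume that $\chi>0$.

\subsection{Preliminary results}

The first lemma says that strong expression averages out the lattice effects. The other genes may have arbitrarily low expression.

\begin{lemma}\label{lem:wiener}
There is $\beta>0$ with the following property. For every $\epsilon>0$ there is $b_0$, independent of $K$, of $\bar u$ and of the other basal rates, such that if $b_1\ge b_0$, then for all $u,\tilde u$ and $t$
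\begin{equation}\label{eq:wiener}
\big|\Y u(t)-\Y\tilde u(t)-\varsigma\,(h_0*(u-\tilde u))(t)\big|\le\epsilon\int_{-\infty}^te^{-\beta(t-s)}|u-\tilde u|(s)\,ds
\end{equation}
for some number $\varsigma=\varsigma(u,\tilde u,t)\le\chi+\epsilon$.
\end{lemma}
\begin{proof}
Fix an input and a time $t$, and put $g_s=P_{s,t}g$. Expectations refer to the steady process. All limits below are uniform in $K$, in the input and in the basal rates not mentioned. Direct computation gives $D_j\mathcal L_s=\mathcal L_sD_j+\mathcal M_j$, where
\[
\mathcal M_j\psi(T)=\sum_\sigma D_jq_\sigma(T)\,[\psi(T+e_j+\sigma)-\psi(T+e_j)],\qquad|\mathcal M_j\psi|\le C\Lip\psi .
\]
Consequently
\begin{equation}\label{eq:comm}
D_jP_{s,s'}\psi=P_{s,s'}D_j\psi+\int_s^{s'}P_{s,s''}\mathcal M_jP_{s'',s'}\psi\,ds'',
\end{equation}
and the integral is at most $C(s'-s)\Lip\psi$ in absolute value.

\textbf{Step 1: smoothing.} Let $j$ be a protein, let $b_j$ be the basal rate of its gene, and let $M$ be the count of its mRNA in the state $T$. For fixed $\tau>0$, we claim that
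\begin{equation}\label{eq:smooth}
|D_jP_{s,s+\tau}\psi(T)|\le o(1)\sup|\psi|\quad\text{as }M\to\infty .
\end{equation}
Start two copies at $T$ and $T+e_j$. Until they meet, let the translation of protein $j$ fire independently in the two copies. Let every other jump occur jointly at the smaller of its two rates. The mRNA counts remain equal. The difference of the copies performs a simple symmetric random walk along $e_j$ until some other jump occurs in one copy only.

During the first $R$ steps of the walk, these other jumps have rate at most $C(R+1)$. With probability tending to one, the mRNA count stays above a fixed fraction of $M$ throughout $[s,s+\tau]$. As $M\to\infty$, the walk therefore hits zero or completes $R$ steps, undisturbed and within time $\tau$, with probability tending to one. Recurrence of the walk, with $R\to\infty$, proves \eqref{eq:smooth}.

In the steady process the mRNA count is Poisson, with mean at least $b_j/C$. Apply \eqref{eq:smooth} and \eqref{eq:comm} on an interval of length $\tau$, let $b_j\to\infty$, and then let $\tau\to0$. We obtain
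\begin{equation}\label{eq:S}
|\E D_j\psi(T(s))|\le o(1)\sup|\psi|,\qquad \E|D_jD_ig_s(T(s)+z)|=o(1)\qquad(b_j\to\infty).
\end{equation}
For the second estimate we used $D_jD_ig_s=D_jP_{s,s+\tau}D_ig_{s+\tau}+O(\tau)$. That estimate holds for every component $i$ and every fixed shift $z$, uniformly for $t-s$ bounded away from zero. Terms outside the state space are omitted.

\textbf{Step 2: the mean sensitivities.} Let $p_j(s)=\E D_jg_s(T(s))$. By \eqref{eq:comm}, $-\dot p_j=\E\mathcal M_jg_s(T(s))$. Since $\mathcal M_rg_s=-\gamma_rD_rg_s+k_pD_pg_s(\cdot+e_r)$, \eqref{eq:S} gives
\begin{equation}\label{eq:pr}
-\dot p_r=-\gamma_rp_r+k_pp_p+o(1)\qquad(b_1\to\infty).
\end{equation}
Only protein losses contribute to $\mathcal M_p$, and $\sum_\sigma\sigma D_pq_\sigma=-\gamma_pe_p$. Define
\[
\Psi_\sigma(T)=g_s(T+\sigma)-g_s(T)-\sum_j\sigma_jD_jg_s(T)
\]
if $T+\sigma\ge0$, and $\Psi_\sigma(T)=0$ otherwise. Then $|\Psi_\sigma|\le C$ and
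\[
\mathcal M_pg_s=-\gamma_pD_pg_s(\cdot+e_p)+\sum_\sigma D_pq_\sigma\,\Psi_\sigma(\cdot+e_p).
\]
Fix a threshold $b'\le b_1$. Suppose first that all proteins in the support of $\sigma$ have $b_j\ge b'$. The function $\Psi_\sigma$ is a finite sum of shifted second differences in those directions. By \eqref{eq:S}, the expectation of the term $\sigma$ tends to zero as $b'\to\infty$.

Otherwise some protein $j\ne p$ in the support has $b_j<b'$. Then $q_\sigma\le CT_j$. Also $\E T_j^2$ is bounded in terms of $b'$, because $\mathcal L_sT_j^2\le-T_j^2/C+C(1+M^2)$, where $M$ is the corresponding Poisson mRNA count. Write
\[
D_pq_\sigma\,\Psi_\sigma(\cdot+e_p)=D_p(q_\sigma\Psi_\sigma)-q_\sigma D_p\Psi_\sigma .
\]
For fixed $b'$, both terms have expectation $o(1)$ as $b_1\to\infty$. For the first, truncate $T_j$ and use the first estimate in \eqref{eq:S}. For the second, use the Cauchy--Schwarz inequality and the second estimate. Letting $b_1\to\infty$ and then $b'\to\infty$ gives
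\begin{equation}\label{eq:pp}
-\dot p_p=-\gamma_pp_p+o(1).
\end{equation}

\textbf{Step 3: conclusion.} The errors in \eqref{eq:pr} and \eqref{eq:pp} are bounded near $s=t$, and $p_r(t)=0$. Hence $p_r(s)=p_p(t)h_0(t-s)+o(1)$ uniformly in $s$. Both $|p_r(s)|$ and $|p_p(t)|h_0(t-s)$ are at most $Ce^{-2\beta(t-s)}$ for some $\beta>0$. The error is therefore at most $o(1)e^{-\beta(t-s)}$. For a fixed integer $R$, \eqref{eq:S} also gives
\begin{equation}\label{eq:slope}
p_p(t)=R^{-1}\,\E[g(T(t)+Re_p)-g(T(t))]+o(1).
\end{equation}
By Lemma~\ref{lem:poly}, this is at most $\chi+C/R+o(1)$.

Finally, let $u_\theta=\tilde u+\theta(u-\tilde u)$. By \eqref{eq:duh}, the steady laws are continuous in $\theta$, and the derivative of $\Y u_\theta(t)$ is $\int_{-\infty}^t(u-\tilde u)(s)p_r(s)\,ds$, with $p_r$ computed for $u_\theta$. Integrate over $\theta\in[0,1]$ and take for $\varsigma$ the average of $p_p(t)$.
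\end{proof}

The second lemma turns a linear instability into an exact oscillation. Let $F(s)=N/\prod_i(s+\gamma_i)$ have two or three poles, with $N,\gamma_i>0$, and let $h_F$ be its impulse response. There is a unique positive pair $(\omega_F,k_F)$ such that $k_FF(i\omega_F)/(i\omega_F)=-1$.

\begin{lemma}\label{lem:per}
Let $\bar u=1$. Consider a sequence of maps $\Y$, each shift-invariant and satisfying (M1) with some $h$. Suppose that $\mathcal Ru=\Y u-Y(0)-h_F*u$ tends to zero uniformly in the input and in time. Then, far enough along the sequence, there are gains $k\to k_F$ and admissible set-points for which $\dot u=k(\mu_*-\Y u)$ has a nonconstant periodic solution with values in $(0,1)$.
\end{lemma}
\begin{proof}
Let $\Delta(\omega,k)=i\omega/k+F(i\omega)$. The phase of $F(i\omega)$ has a negative derivative, so $\Delta$ is a diffeomorphism from a small closed disc $\mathcal D$ about $(\omega_F,k_F)$ onto a neighbourhood of $0$. Since $|F(i\omega)|$ decreases, $|\Delta(l\omega,k)|\ge|l|/C'$ on $\mathcal D$ for all integers $|l|\ge2$.

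We seek $u(t)=\frac12+\frac14\cos\omega t+\psi(\omega t)$. Here $\psi$ is continuous and $2\pi$-periodic, satisfies $|\psi|\le\frac18$, and has Fourier coefficients $\psi_l=0$ for $|l|\le1$. Let $R_l$ be the Fourier coefficients of $\mathcal Ru(\cdot/\omega)$. The nonzero harmonics of the equation are
\[
(\omega,k)=\Delta^{-1}(-8R_1),\qquad\psi_l=-R_l/\Delta(l\omega,k)\quad(|l|\ge2).
\]
By (M1), the right sides define a continuous map of $(\omega,k,\psi)$. Its first value tends to $(\omega_F,k_F)$ along the sequence. Its second value tends to zero in the Sobolev space $H^1$, which embeds compactly in the continuous functions. Schauder's theorem therefore gives a fixed point. The zeroth harmonic is satisfied by $\mu_*=Y(0)+F(0)/2+R_0$. This set-point is admissible, because $Y(1)=Y(0)+F(0)+o(1)$.
\end{proof}

Started from the law of its steady process, such an input gives a closed-loop solution of either version of \eqref{eq:pi} with $k_1=0$ and $k_2=k$. Its error $e=\dot u/k$ does not tend to zero.

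\subsection{The gain margin}

\begin{theorem}[Exact margin]\label{th:sharp}
Consider the equilibrium model of an expression network, with $c$ vanishing on the mRNAs and $\chi>0$, under the anti-windup controller with $k_1=0$.
\begin{enumerate}[(a)]
\item For every $0<k_2<k^*$ there is $b_0$ such that global tracking holds whenever $b_1\ge b_0$, for all affinities, all other basal rates, all $\bar u$ and all admissible set-points.
\item For every $k'>k^*$ and every $b_0$, there are affinities, basal rates with $b_1\ge b_0$, a gain $k_2<k'$ and an admissible set-point (with $\bar u=1$) for which the loop has a periodic solution that does not track.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In this part $C$ may also depend on $k_2$. Put $\tau=1/\gamma_r+1/\gamma_p$ and $a=1/(\gamma_r\gamma_p)$. Extend $u$ by $u(0)$ to negative times and let $v=(h_0*u)/(ak_p)$. Then $v\in[0,\bar u]$, the functions $\dot v$ and $\ddot v$ are bounded, and
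\begin{equation}\label{eq:filter}
u-v=\tau\dot v+a\ddot v,\qquad\|u-v\|_t\le C\|\dot u\|_t .
\end{equation}
Use Lemma~\ref{lem:wiener} with a small $\epsilon$. For two constant inputs it gives $Y'\le ak_p\chi+C\epsilon$. For $u$ and the constant input $v(t)$, the term containing $\varsigma$ vanishes. With (M2) and \eqref{eq:filter}, this shows that $\tilde e=Y(v)-y$ satisfies $\|\tilde e\|_t\le C\epsilon\|\dot u\|_t+C'$. The controller reads
\begin{equation}\label{eq:loop}
\dot u=k_2(\mu_*-Y(v))+k_2\tilde e+\ell .
\end{equation}

Multiply \eqref{eq:loop} by $u-v$ and integrate. Up to bounded terms, the left side gives $\tau\|\dot v\|_t^2$. The first term on the right gives $k_2a\int_0^tY'(v)\dot v^2$, after an integration by parts. Also $\ell(u-v)\le0$, since $v\in[0,\bar u]$. Therefore
\begin{equation}\label{eq:energy}
(\tau-k_2a^2k_p\chi-C\epsilon)\|\dot v\|_t^2\le C\epsilon\|\dot u\|_t^2+C'(1+\|\dot u\|_t).
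\end{equation}

Next multiply \eqref{eq:loop} by $\dot u$. We have $\ell\dot u=0$ and $|Y(u)-Y(v)|\le G|u-v|$, and the integral of $(\mu_*-Y(u))\dot u$ is bounded. For small $\epsilon$ it follows that
\[
\|\dot u\|_t\le C\|u-v\|_t+C'\le C(\|\dot v\|_t+\|\ddot v\|_t)+C'.
\]
Differentiating the identity in \eqref{eq:filter}, multiplying by $\dot v$ and integrating gives
\[
a\|\ddot v\|_t^2\le\|\dot v\|_t^2+\|\dot u\|_t\|\dot v\|_t+C'.
\]
These two inequalities imply $\|\dot u\|_t\le C\|\dot v\|_t+C'$.

The condition $k_2<k^*$ is exactly $\tau>k_2a^2k_p\chi$. For small $\epsilon$, \eqref{eq:energy} thus bounds $\|\dot v\|_t$, and hence $\|\dot u\|_t$. Proposition~\ref{prop:crit}(b) gives tracking.

(b) Let the basis $B$ attain $\chi$. Choose $x^0>0$ equal to $1$ on $B$ and small elsewhere. By \eqref{eq:jac}, the Jacobian with $\Lambda=\diag(x^0)$ is then as close to $\bar E_B$ as we wish. Take $K=\Omega x^0$, and choose the basal rates so that the mean protein totals at zero input are the corresponding entries of $\Omega Ax^0$. Then $b_1\to\infty$ as $\Omega\to\infty$.

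The drift of $T$ is affine and stable, and its mean jump rate is $O(\Omega)$. Its variance is therefore $O(\Omega)$, uniformly over inputs with values in $[0,1]$. So the protein entries of $T/\Omega$ converge in probability to those of $Ax^0$. Now $\bar x$ is homogeneous of degree one in $(K,T)$, and it equals $x^0$ at $(x^0,Ax^0)$. By Lemma~\ref{lem:static} and \eqref{eq:slope}, the number $\varsigma$ in \eqref{eq:wiener} can thus be made uniformly close to $\chi$.

We obtain a sequence of networks to which Lemma~\ref{lem:per} applies with $h_F=\chi h_0$. For this filter, $\omega_F=\sqrt{\gamma_r\gamma_p}$ and $k_F=k^*$.
\end{proof}

\subsection{Example}

Without binding, and with the protein as output, $\chi=1$. Then $k_2<k^*$ is the Routh--Hurwitz condition found in \cite{BK18} for pure integral control of gene expression. When the output is a homodimer of the controlled protein, and there are no other complexes, $\chi=1/2$.

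Consider next a controlled scaffold $P_1$ with partners $P_2$ and $P_3$. The complexes are $P_1P_2$, $P_1P_3$ and the output $P_1P_2P_3$. If the rows are ordered as $P_2,P_1,P_3$, each column of the composition matrix has consecutive ones. The matrix is thus totally unimodular, and $\chi\le1$. In the basis formed by $P_2$, $P_3$ and the output, the output equals the scaffold total $T_{P_1}$, so $\chi=1$. In the basis formed by the three complexes, it equals $T_{P_2}+T_{P_3}-T_{P_1}$. Additional scaffold can therefore lower the output, which Theorems~\ref{th:main} and~\ref{th:sharp} allow. The values $\gamma_r=0.03$, $\gamma_p=0.0066$ and $k_p=0.06$ used in \cite{BK18} give $k^*\approx1.21\cdot10^{-4}$.

\section{Mean control with finite binding rates}\label{sec:finite}

\subsection{Tracking and its failure in the full model}

\begin{theorem}\label{th:finite}
\begin{enumerate}[(a)]
\item Take an expression network and gains satisfying \eqref{eq:gains}. Fix the binding rate constants, the basal rates, $\bar u$, and a set-point that is admissible for the equilibrium model. Multiply all binding and unbinding rate constants by $1/\varepsilon$. Then there is $\varepsilon_0>0$ such that global tracking holds in the full model for all $0<\varepsilon<\varepsilon_0$.
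\item There is an expression network with two genes and three complexes that has the following property. For every $k'>0$, global tracking fails in the full model for some binding rate constants, basal rates and admissible set-point, with $k_1=0$ and some $k_2<k'$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) \textbf{Forgetting, uniformly in $\varepsilon$.} Let $V(x)$ be the total number of protein subunits plus a large multiple of the number of mRNAs. Binding leaves $V$ unchanged. The generator therefore maps $V^2$ to at most $C'-V^2/C$, for every $\varepsilon$ and every input. In each nonzero state, $V$ decreases at a rate of at least $\eta$, and the slow rates are bounded on $\{V\le R\}$. From that set, the chain is thus at $0$ one time unit later with a probability bounded below uniformly.

We use Harris' theorem in the form of \cite{HM}. A kernel with a geometric drift condition and a minorization on a large enough level set is a strict contraction in a weighted total variation norm. The norm and the contraction factor depend only on the drift function and the constants. Composing the unit-time kernels gives
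\begin{equation}\label{eq:harris}
|P^\varepsilon_{s,t}\psi(x)-P^\varepsilon_{s,t}\psi(x')|\le C'e^{-\alpha'(t-s)}(1+|x|^2+|x'|^2)\quad\text{if }|\psi|\le1+|\cdot|^2,
\end{equation}
with constants independent of $\varepsilon$ and of the input.

Let $\hat g(x)=c^Tx$. For fixed $\varepsilon$, the generator maps $\hat g$ to a polynomial of degree two. As in Theorem~\ref{th:main}, \eqref{eq:harris} and Dynkin's formula then give the steady process, well-posedness of the loop, (M2), and (M1) with
\[
h_\varepsilon(t)=\sup_{u,\tilde u}\big|\E^u[D_1P^{\varepsilon,\tilde u}_{0,t}\hat g(X(0))]\big|\le C'e^{-\alpha't}.
\]

\textbf{Averaging.} Fix $x$ and $t>0$. We claim that $P^\varepsilon_{0,t}\hat g(x)\to P_{0,t}g(Ax)$, uniformly in the input. By the drift bound, killing both chains outside a large level set of $V$ causes a uniformly small error. On this finite set the master equation is $\dot{\mathbf p}=\mathbf p(\mathcal A(s)+\mathcal B/\varepsilon)$, where $\mathcal B$ is the binding generator and $\mathcal A(s)$ is bounded.

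The projection $\Pi=\lim_{s\to\infty}e^{s\mathcal B}$ replaces a state $x$ by the law $\nu_{Ax}$. Variation of constants gives $\mathbf p(s)(I-\Pi)=O(\varepsilon+e^{-s/(C'\varepsilon)})$. Also $\frac{d}{ds}(\mathbf p\Pi)=\mathbf p\mathcal A\Pi$, and $\Pi\mathcal A\Pi$ is the generator of the equilibrium model. Gronwall's lemma proves the claim.

We have $|P^\varepsilon_{0,t}\hat g(x)|\le C'(1+|x|)$, and the steady second moments are uniformly bounded. The claim therefore implies $\limsup_{\varepsilon\to0}h_\varepsilon(t)\le h(t)$, with $h$ as in Theorem~\ref{th:main}. By domination, \eqref{eq:gains} holds for the memory $h_\varepsilon$ when $\varepsilon$ is small. The claim and \eqref{eq:harris} also give convergence of the stationary outputs at $0$ and $\bar u$, so the set-point remains admissible. Proposition~\ref{prop:crit} applies.

(b) Take proteins $P_1,P_2$ and complexes $C_1=P_1P_2$, $C_2=P_1P_2P_2$ and $C_3=P_2P_2$, with output $C_3$. For $\kappa>0$ and large $\Omega$, use the reactions
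\[
P_1+P_2\xrightarrow{\ \kappa/\Omega\ }C_1,\qquad C_1+P_2\xrightarrow{\ 1\ }C_2,\qquad C_2\xrightarrow{\ \Omega\ }P_1+C_3,
\]
and give their reverses the rate constant $\Omega^{-3}$. Add $2P_2\rightleftharpoons C_3$, with the ratio required by detailed balance and both constants at most $\Omega^{-3}$. Let $\bar u=1$ and $b_1=0$, and choose $b_2$ so that $\E T_{P_2}=\Omega$.

The following estimates concern the steady process as $\Omega\to\infty$, uniformly in the input and in time. We have $\E T_{P_1}=h_0*u$ and $\E T_{P_1}^2=O(1)$, and $T_{P_2}/\Omega\to1$ in $L^2$. Let $N$ be the total number of complexes. It increases at a bounded mean rate, and each complex is destroyed at a rate bounded below. So $\E N=O(1)$. Since $T_{P_2}-2N\le X_{P_2}\le T_{P_2}$, the ratio $X_{P_2}/\Omega$ also tends to $1$ in $L^2$.

Put $n_i=\E X_{C_i}$. Using $X_{C_1}\le T_{P_1}$ on the event $\{X_{P_2}<\Omega/2\}$, we get
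\[
\dot n_1\le O(1)-\tfrac{\Omega}{2}(n_1-o(1)),\qquad\dot n_1+\dot n_2\le O(1)-\Omega n_2 .
\]
These functions are bounded on $\R$, so $n_1=o(1)$ and then $n_2=o(1)$. The equation for $\E N$ becomes
\[
\frac{d}{dt}\E N=\kappa\,\E T_{P_1}-(\gamma_0+2\delta_2)\E N+o(1),\qquad y=\E N+o(1).
\]
Lemma~\ref{lem:per} thus applies with $F(s)=\kappa k_p/((s+\gamma_r)(s+\gamma_p)(s+\gamma_0+2\delta_2))$. The gain $k_F$ is proportional to $1/\kappa$, and is smaller than $k'$ when $\kappa$ is large.
\end{proof}

\subsection{Concluding remarks}

The two parts of Theorem~\ref{th:finite} show what equilibrium contributes. At equilibrium, one additional molecule changes the mean composition by a bounded amount. Away from equilibrium, it can catalyse the assembly of arbitrarily many complexes.

The constants in Theorem~\ref{th:main} are very conservative, and the exact margin is obtained only for strong basal expression. The threshold $\varepsilon_0$ depends on the parameters, and the population mean is assumed to be measured exactly. We do not know whether (A1) can be dropped for unregulated genes when each complex has its own degradation rate.

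\end{document}
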